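\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}

\title{The Upload Cost of Analog Secure Distributed Matrix Multiplication with More than $4X$ Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits must be uploaded to multiply two real matrices with bounded entries on $N$ servers, any $X$ of which may collude. Known analog schemes pay for a smaller leakage with longer shares, and an embedding in a finite field doubles the length of the shares. We determine to first order how far this can be improved when $N>4X$. For a product with $R$ bits of accuracy and a leakage of $2^{-2\gamma R}$ bits per entry, with fixed $\gamma>0$, the optimal expected upload is
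\[
\min\Big\{\frac{N(1+\gamma)}{N-2X},\ \frac{N}{N-3X}\Big\}R+o(R)
\]
bits per entry. The second term is attained with no leakage at all, so the trade-off between accuracy and security ends at a positive leakage level. The lower bound covers arbitrary nonlinear schemes that encode the two matrices independently and download $2^{o(R)}$ bits. It assumes uniform inputs, fixed outer dimensions, and an inner dimension that is a large enough power of $2^R$. We also obtain perfect security, with $R+O(1)$ expected bits per share entry, at the recovery threshold of the analog MatDot and GASP codes whenever the number of block products exceeds $X$.
\end{abstract}

\section{Introduction}

In secure distributed matrix multiplication (SDMM), a user sends encoded versions of two matrices to $N$ servers and assembles the product from their answers. The encoding has to hide the matrices from every coalition of $X$ servers. Most of the theory is developed over finite fields, where a uniform mask gives perfect security and a share is no longer than the symbol it hides.

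For real or complex data, both known approaches make the shares longer than the data. Suppose that the product is wanted with $R$ bits of accuracy. One may round the entries to $R$-bit integers and work modulo a prime. The security is then perfect, but the prime must exceed the entries of the product. A share therefore has $2R$ bits, plus a term that grows with the inner dimension. Alternatively, one may add Gaussian masks, as Makkonen and Hollanti do in \cite{MH22}. They show that a variance of order $1/\delta$ limits the leakage to $\delta$, and they observe that the rounding error is proportional to this variance. Keeping the accuracy then takes about $R+\log(1/\delta)$ bits per share, and perfect security is out of reach. We ask how much of this cost is unavoidable.

\subsection{Related Work}

SDMM was introduced in \cite{CT18}. The secure MatDot and GASP codes over finite fields appear in \cite{ASK20,GASP}. The DFT code of \cite{MLG20} uploads $N/(N-2X)$ field symbols per input symbol, and the secret sharing bound $N/(N-X)$ on this quantity is proved in \cite{KKES19}.

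Analog secret sharing and coded computing are studied in \cite{SMA20,TW21}. Analog MatDot and GASP codes were given in \cite{MH22}, and \cite{MH25} adds the DFT code, real versions, and explicit variance bounds. Integer secret sharing with wide masks and statistical security is treated in \cite{DT06}. The work \cite{HC26} studies a different trade-off, in which accuracy is lost because there are too few servers for exact multiplication. The number of bits needed to approximate a matrix product without security is studied in \cite{OP24}. General SDMM schemes are homomorphic secret sharing schemes, for which \cite{BGILT18} derives lower bounds on the output length from communication complexity. We are not aware of a published lower bound on the upload that involves both accuracy and leakage.

Our constructions use packed polynomial sharing \cite{FY92,LCC}, the conversion from replicated shares to polynomial shares \cite{CDI05}, and the fact that heavy-tailed variables with fixed marginals can have different constant sums \cite{PRWW17}. We pass from two coalitions to all coalitions by the majority argument of Baker and Pixley \cite{BP75}. In the lower bound, servers are eliminated in the spirit of \cite{BNS92}, and Beckner's inequality is used as in \cite{BC14}.

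\subsection{Motivation and Contribution}

We let the encoders, the servers and the decoder use arbitrary functions, and we count the uploaded bits. Fix $N>4X$ and $\gamma\in(0,\infty]$, let the leakage per entry be $\delta=2^{-2\gamma R}$, and put $\gamma^*=X/(N-3X)$. Our main result is that the optimal upload per entry is
\begin{equation}\label{eq:main}
\min\Big\{\frac{N(1+\gamma)}{N-2X},\ \frac{N}{N-3X}\Big\}R+o(R)\qquad\text{as }R\to\infty .
\end{equation}
Here the entries are independent and uniform on $[-1,1]$, the two matrices are encoded independently, the outer dimensions are fixed, and the download is $2^{o(R)}$ bits. The inner dimension $s$ satisfies $2\min\{\gamma,\gamma^*\}R\le\log s\le 2^{o(R)}$.

The two terms in \eqref{eq:main} agree at $\gamma=\gamma^*$. Up to this point, wide additive masks are optimal. Beyond it, further security is free, and a perfectly secure scheme is optimal. In particular, perfect security over the reals costs $N/(N-3X)$ times the accuracy, which is less than the cost of the finite field embedding for every $N>4X$. Table~\ref{tab} compares the schemes. The first term of \eqref{eq:main} is attained by a combination of known techniques. The perfectly secure scheme and the lower bound are the main contributions.

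\begin{table}[t]
\centering
\caption{Leading terms of the upload per entry. The first two rows use the error estimate of \cite{MH22} and ignore the dependence on the dimensions.}
\label{tab}
\begin{tabular}{lcl}
Scheme & Leakage & Upload per entry\\ \hline
Analog MatDot code \cite{MH22} & $\delta$ & $\frac{2N}{N-2X+1}(R+\log\frac1\delta)$\\
Analog DFT code \cite{MH25} & $\delta$ & $\frac{N}{N-2X}(R+\log\frac1\delta)$\\
DFT code over a prime field \cite{MLG20} & $0$ & $\frac{N}{N-2X}(2R+O(\log s))$\\
Section \ref{sec:wide} & $\delta$ & $\frac{N}{N-2X}(R+\frac12\log\frac1\delta)$\\
Section \ref{sec:carry} & $0$ & $\frac{N}{N-3X}R$
\end{tabular}
\end{table}

The codes of \cite{MH22} also tolerate stragglers. With $p$ block products, their recovery threshold is $2p+2X-1$. For $p>X$ we keep this threshold with perfect security and $R+O(1)$ expected bits per share entry, at the price of a few more multiplications per server. All results are asymptotic in $R$, and we have not optimized the constants, which grow quickly with $N$. The case $N\le4X$ is not considered here.

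\section{Preliminaries}

\subsection{General SDMM Model}

The inputs are $A\in[-1,1]^{t\times s}$ and $B\in[-1,1]^{s\times r}$. A \emph{coalition} is a subset of $[N]$ of size $X\ge1$. Logarithms are to base two. A scheme has three phases.
\begin{itemize}
\item Encoding phase: A randomized map turns $A$ into shares $\widetilde A_1,\dots,\widetilde A_N$ with values in countable sets. Another map, with independent randomness, turns $B$ into $\widetilde B_1,\dots,\widetilde B_N$. The user may keep one summary of $A$ and its shares and one of $B$ and its shares, for example scaling factors.
\item Computation phase: Server $i$ returns a function of $(\widetilde A_i,\widetilde B_i)$.
\item Decoding phase: The user computes an estimate $\widehat C$ from the responses and the summaries.
\end{itemize}
Responses and summaries are bit strings of fixed lengths. We call their total length $D\ge1$ the \emph{download}. The following quantities are evaluated for independent uniform entries.

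\begin{Definition}
A scheme has \emph{accuracy} $R$ if $\EE\|\widehat C-AB\|_F^2\le2^{-2R}trs$. It is \emph{$(X,\delta)$-secure} if $I(A;\widetilde A_\cX)\le\delta ts$ and $I(B;\widetilde B_\cX)\le\delta sr$ for every coalition $\cX$. Its \emph{upload cost} is
\[
U=\frac12\sum_{i=1}^N\Big(\frac{H(\widetilde A_i)}{ts}+\frac{H(\widetilde B_i)}{sr}\Big).
\]
\end{Definition}

Since $\EE\|AB\|_F^2=trs/9$, accuracy $R$ means a relative error of at most $3\cdot2^{-R}$. Security is measured as in \cite{MH22}, normalized per entry as in \cite{MH25}. The upload is measured by entropy as in \cite{MLG20}, so it describes the expected length of the shares. Complex matrices are covered by counting per real coordinate. Indeed, our schemes can be applied to the real and imaginary parts, and the real part of a complex product is a real product of inner dimension $2s$.

\subsection{Random Variables and Entropy}

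A mutual information, possibly conditional, is the mean of an information density $\iota$, the logarithm of the likelihood ratio between the joint law and the product law. Since $x\log(1/x)<1$ on $(0,1)$, the negative part of $\iota$ has mean at most $1$. Markov's inequality for the positive part gives, for $n\ge1$ and $k>0$,
\begin{equation}\label{eq:markov}
\Pr[\iota\le n(I+2)]\ge\frac1{I+2}\ \text{ if }\EE\iota=nI,
\qquad
\Pr[\iota>k(\EE\iota+1)]\le\frac1k .
\end{equation}

We use some standard facts. An integer variable $Y$ satisfies $H(Y)\le\log(1+\EE|Y|)+O(1)$, and $H(Y)$ is finite if $\EE|Y|^{1/2}$ is finite. If $\Sigma$ is a signed sum of $j$ independent uniform vectors in $[-1,1]^n$, then for an absolute constant $C$,
\begin{equation}\label{eq:unif}
\text{the density of $\Sigma$ is at most }(C/\sqrt j)^n,
\qquad
\Pr[\|\Sigma\|>R\sqrt{jn}]\le2^{n/2}e^{-R^2n/4}.
\end{equation}
The second bound follows from the subgaussian estimate $\EE\exp(\|\Sigma\|^2/4j)\le2^{n/2}$. Finally, for any $N$ discrete variables, the average joint entropy of $k$ of them is a concave function of $k$ \cite{Han78}.

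\subsection{Matrix Norms and the Fourier Transform}

Matrices may have countable index sets. For even $L$ we write $\|T\|_L=(\Tr(T^*T)^{L/2})^{1/L}$, and $\|T\|_{\rm op}$ is the operator norm. The Fourier transform of a measure or density $\mu$ on $\RR^n$ is $\widehat\mu(\xi)=\int e^{\mathrm i\xi\cdot\zeta}\,d\mu(\zeta)$.

\begin{Proposition}\label{prop:tools}
\begin{enumerate}[label=(\roman*)]
\item (H\"older's inequality \cite{Simon}.) $|\Tr(T_1\cdots T_L)|\le\prod_k\|T_k\|_L$.
\item (Schur test \cite{HS78}.) If $V$ has nonnegative entries, and a positive vector $v$ satisfies $Vv\le\kappa v$ and $V^{\mathsf T}v\le\kappa v$, then $\|V\|_{\rm op}\le\kappa$.
\item (Beckner's inequality \cite{Beckner}.) For real $m\ge2$ and $m'=m/(m-1)$,
\[
\|\widehat f\|_{L^m}\le(2\pi)^{n/m}\big(m'^{1/m'}/m^{1/m}\big)^{n/2}\|f\|_{L^{m'}} .
\]
\end{enumerate}
\end{Proposition}

Since $m'^{\,m-1}\le e$ and $\|f\|_{L^{m'}}^m\le\|f\|_{L^1}^{m-1}\|f\|_{L^\infty}$, part (iii) implies
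\begin{equation}\label{eq:beckner}
\int|\widehat f|^m\le(2\pi)^n(e/m)^{n/2}\,\|f\|_{L^1}^{m-1}\|f\|_{L^\infty}.
\end{equation}

\subsection{Secret Sharing over the Integers}

Suppose that a secret is a fixed linear combination of integrable shares. Then the means of the shares determine it, so some share leaks. This argument fails for shares without a mean, and such shares can still have small entropy. The following is \cite[Example 2.6]{PRWW17}, read as a secret sharing scheme.

\begin{Example}\label{ex}
Let $\Pr[Z=k]=2^{-k-1}$ for $k\ge0$. Share the secret $0$ as $(2^Z,2^Z,-2^{Z+1})$. Share the secret $1$ as $(1,2^{Z+1},-2^{Z+1})$ or $(2^{Z+1},1,-2^{Z+1})$, with equal probability. The shares add up to the secret. Each share has the same law for both secrets, and its entropy is two bits.
\end{Example}

The example needs three shares instead of two. For coalitions of size $X$ we will correspondingly need polynomials of degree $2X$ instead of $X$. We therefore reserve this kind of sharing for a few carry bits.

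\section{Scheme Constructions}

In this section, constants in $O(\cdot)$ depend only on $N$. Server $i$ is assigned the evaluation point $\alpha_i=i$.

\subsection{Perfectly Secure Shamir Sharing over the Integers}

Fix an integer $\beta\notin[N]$. Let $\Lambda$ be the lattice generated by the polynomials
\[
e_{\mathcal S}(x)=\prod_{i\in\mathcal S}\frac{x-\alpha_i}{\beta-\alpha_i},\qquad \mathcal S\subset[N],\ |\mathcal S|\le2X,
\]
and let $\Lambda_k=\{f\in\Lambda:f(\beta)=k\}$. Fix a norm on the polynomials of degree at most $2X$. A signed measure $\nu$ on a lattice is \emph{tame} if $\sum_f|\nu(f)|(1+\|f\|)^{1/2}<\infty$. We write $\mathbf 1_x$ for the unit mass at $x$. A signed measure on $\Lambda$ \emph{avoids} a coalition $\cX$ if its image under $f\mapsto(f(\alpha_i))_{i\in\cX}$ is $\mathbf 1_0$. We first construct a tame signed measure on $\Lambda_1$ that avoids all coalitions, and then turn it into a pair of probability distributions.

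We start with a signed variant of Example~\ref{ex}. Let $x_0=0$ and $x_{k+1}=1-2x_k$, so that $|x_k|\le2^k$. For every $k\ge0$, put the mass $\frac12(-\frac12)^k$ on each of the three cyclic shifts of $(x_k,x_k,x_{k+1})$. This defines a tame signed measure $\tau$ on the integer triples with sum $1$. Each of its three marginals equals
\begin{equation}\label{eq:telescope}
\sum_{k\ge0}\Big((-\tfrac12)^k\mathbf 1_{x_k}-(-\tfrac12)^{k+1}\mathbf 1_{x_{k+1}}\Big)=\mathbf 1_0 .
\end{equation}

We claim that every family $\mathcal F$ of coalitions is avoided by a tame signed measure of total mass one on $\Lambda_1$. If $|\mathcal F|\le2$, take the unit mass at $e_{\mathcal S}$, where $\mathcal S$ is the union of the family. Otherwise choose three distinct members of $\mathcal F$. By induction there is a measure $\nu_j$ for the family with the $j$th of them removed. Let $\nu$ be the image of $\tau\otimes\nu_1\otimes\nu_2\otimes\nu_3$ under
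\[
(k_1,k_2,k_3,f_1,f_2,f_3)\mapsto k_1f_1+k_2f_2+k_3f_3 .
\]
It lives on $\Lambda_1$ and has mass one. It is tame because $1+\|\sum_jk_jf_j\|\le(1+\sum_j|k_j|)\prod_j(1+\|f_j\|)$. Each $\cX\in\mathcal F$ is avoided by two of the $\nu_j$, say by $\nu_2$ and $\nu_3$. The image of $\nu$ on $\cX$ is then the image of $\tau\otimes\nu_1$ under $(k_1f_1(\alpha_i))_{i\in\cX}$, which is $\mathbf 1_0$ by \eqref{eq:telescope}. This proves the claim.

Let $\nu$ avoid all coalitions, and let $\nu^0$ be its translate by the constant polynomial $-1$. This is a measure on the group $\Lambda_0$. Write $\nu^0=\nu'+\nu''$, where $\nu'$ has finite support and $\nu''$ has total variation at most $1/8$. On $\Lambda_0$ define
\[
\varphi(f)=e^{-\eta\|f\|},\qquad \Phi=\sum_{k\ge0}(4|\nu''|)^{*k},
\]
where $*$ is convolution. The mass of $\nu'$ is at least $7/8$, and $\varphi(f-g)/\varphi(f)\to1$ as $\eta\to0$, uniformly in $f$ for each fixed $g$. We can therefore fix $\eta>0$ such that $\nu'*\varphi\ge\frac34\varphi$. The series for $\Phi$ converges and gives $|\nu''|*\Phi\le\frac14\Phi$. Moreover, $\Phi$ is tame, since $\|\cdot\|^{1/2}$ is subadditive.

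Let $P_0$ be the probability distribution proportional to $\varphi*\Phi$. Then $\nu^0*P_0\ge\frac34P_0-\frac14P_0\ge0$, so $P_1=\nu*P_0$ is a probability distribution on $\Lambda_1$. Both distributions are tame. As $\nu$ avoids every coalition, $P_0$ and $P_1$ have the same image on every coalition. To share a number $k\in\{k_0,\dots,k_0+d\}$, add the constant $k_0$, $k-k_0$ samples from $P_1$ and $d-(k-k_0)$ samples from $P_0$, all independent. We have proved the following.

\begin{Proposition}\label{prop:sharing}
Let $\mathcal K$ be a finite set of integers. Every $k\in\mathcal K$ can be encoded as a random polynomial $c\in\Lambda$ of degree at most $2X$ with $c(\beta)=k$, in such a way that each $c(\alpha_i)$ has finite entropy and the law of $(c(\alpha_i))_{i\in\cX}$ does not depend on $k$ for any coalition $\cX$.
\end{Proposition}

\subsection{Packed Code with Wide Masks}\label{sec:wide}

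Let $M=\lceil2^R\rceil$. Round the entries of $MA$ and $MB$ independently to adjacent integers, at random and without bias, to get $\bar A$ and $\bar B$. A product of two rounded entries has variance at most $M^2/2+1/16\le M^2$. Hence $\bar A\bar B/M^2$ has accuracy $R$, even for fixed inputs, and it suffices to compute $\bar A\bar B$ exactly.

We use the inner product partition $\bar A\bar B=\sum_{j=1}^p\bar A_j\bar B_j$, padding with zeros if $p\nmid s$. Put $\beta_j=N+j$. The divided difference over the $N+p$ points $\alpha_i,\beta_j$ gives rational numbers $\lambda_i$ and $\mu_j\ne0$ with
\begin{equation}\label{eq:relation}
\sum_{i=1}^N\lambda_ih(\alpha_i)=\sum_{j=1}^p\mu_jh(\beta_j)\qquad\text{whenever }\deg h\le N+p-2 .
\end{equation}
For a coalition $\cX$, let $\ell_{\cX,j}$ be the polynomial of degree $p+X-1$ that equals $1$ at $\beta_j$ and vanishes at the other $\beta_{j'}$ and at $\alpha_i$ for $i\in\cX$. The user draws integer matrices $Z_{\cX,j}$ and $Z'_{\cX,j}$ of the sizes of $\bar A_j$ and $\bar B_j$, and forms
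\begin{equation}\label{eq:fg}
f(x)=\sum_{\cX,j}Z_{\cX,j}\,\ell_{\cX,j}(x),\qquad g(x)=\sum_{\cX,j}\mu_j^{-1}Z'_{\cX,j}\,\ell_{\cX,j}(x).
\end{equation}
Server $i$ receives $f(\alpha_i)$ and $g(\alpha_i)$. Write $F_j=\sum_\cX Z_{\cX,j}$ and $G_j=\sum_\cX Z'_{\cX,j}$. If $N\ge p+2X$, then \eqref{eq:relation} applies to $fg$ and gives
\begin{equation}\label{eq:FG}
\sum_{i=1}^N\lambda_if(\alpha_i)g(\alpha_i)=\sum_{j=1}^pF_jG_j .
\end{equation}

For the first scheme, let $p=N-2X$ and $0<\delta\le1$, and fix a coalition $\cX_0$. The entries of $Z_{\cX,j}$ for $\cX\ne\cX_0$ are independent, with $\Pr[z]$ proportional to $\exp(-\sqrt\delta\,|z|/2M)$. The matrix $Z_{\cX_0,j}$ is chosen so that $F_j=\bar A_j$. The matrix $\bar B$ is treated in the same way. Then \eqref{eq:FG} equals $\bar A\bar B$.

\subsection{Packed Code with Carries}\label{sec:carry}

For the second scheme, let $N>4X$ and $p=N-3X$. We draw the entries of the $Z_{\cX,j}$ uniformly from $\{0,\dots,M-1\}$, subject only to $F_j\equiv\bar A_j\pmod M$, and we do the same for $\bar B$. Thus
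\[
F_j=\bar A_j+MC_j,\qquad G_j=\bar B_j+MC_j',
\]
where the \emph{carries} $C_j$ and $C'_j$ have entries in $\{-1,\dots,\binom NX\}$. This set does not depend on $R$ or $s$. Each entry of $C_j$ and $C_j'$ is encoded independently by Proposition~\ref{prop:sharing} with $\beta=\beta_j$. This gives matrix polynomials $c_j$ and $c_j'$ of degree at most $2X$. Server $i$ receives the values of $f$, $g$ and all $c_j,c_j'$ at $\alpha_i$.

Expanding $\sum_j(F_j-MC_j)(G_j-MC_j')$ gives
\begin{equation}\label{eq:expand}
\bar A\bar B=\sum_jF_jG_j-M\sum_j(fc_j'+\mu_jc_jg)(\beta_j)+M^2\sum_j(c_jc_j')(\beta_j).
\end{equation}
The first sum is given by \eqref{eq:FG}. The polynomials in the second sum have degree at most $p+3X-1=N-1$, and those in the third have degree at most $4X\le N-1$. Their values at $\beta_j$ are therefore fixed linear combinations of their values at $\alpha_1,\dots,\alpha_N$. Consequently $\bar A\bar B=\sum_iY_i$, where server $i$ can compute $Y_i$ from its shares.

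In both schemes, all denominators are products of differences of the points $1,\dots,N+p$. Let $q$ be the least prime above $\max\{2sM^2,N+p\}$. Each server returns its term modulo $q$. The sum of the responses determines $\bar A\bar B$, whose entries lie in $[-sM^2,sM^2]$.

\subsection{Analysis of Security and Upload Cost}

We consider $A$, since the argument for $B$ is the same. The values $f(\alpha_i)$ for $i\in\cX$ do not involve $Z_{\cX,1},\dots,Z_{\cX,p}$. We may thus give the coalition $\cX$ all the other $Z_{\cX',j}$.

In the first scheme, $\cX_0$ then sees only noise. Any other coalition sees, apart from independent noise, one number $\bar a-z$ for each entry $\bar a$ of $\bar A$. Since $|\bar a|\le M$, the likelihood ratio between $\bar a-z$ and $-z$ lies in $[e^{-\eta},e^\eta]$ with $\eta=\sqrt\delta/2$. Their relative entropy is at most its symmetrized version, which is at most $\eta(e^\eta-1)\le\delta/2$ nats, hence at most $\delta$ bits. Summing over the entries gives $I(A;\widetilde A_\cX)\le\delta ts$. After clearing a constant denominator, an entry of $f(\alpha_i)$ is an integer with mean absolute value $O(M/\sqrt\delta)$. Its entropy is at most $R+\frac12\log(1/\delta)+O(1)$.

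In the second scheme, the matrices $Z_{\cX',j}$ with $\cX'\ne\cX$ are independent and uniform for every $A$. Given $A$ and all the matrices $Z_{\cX',j}$, the carry shares of $\cX$ have a fixed law by Proposition~\ref{prop:sharing}. Hence nothing is leaked. An entry of $f(\alpha_i)$ takes $O(M)$ values, and the corresponding entries of $c_1(\alpha_i),\dots,c_p(\alpha_i)$ have total entropy $O(1)$.

In both schemes a server receives one share entry for every $p$ entries of $A$. Padding multiplies the cost by at most $1+p/s$. We use the first scheme when it is the cheaper one, which requires $\frac12\log(1/\delta)\le R$, and arrive at the following theorem.

\begin{Theorem}\label{thm:upper}
Let $N>4X$, $s\ge R\ge1$ and $0\le\delta\le1$. There is an $(X,\delta)$-secure scheme with accuracy $R$, download $O(tr(R+\log s))$ and
\[
U\le\min\Big\{\frac N{N-2X}\Big(R+\frac12\log\frac1\delta\Big),\ \frac N{N-3X}R\Big\}+O(1).
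\]
The second term is achieved with $\delta=0$. The guarantees hold for every distribution of the inputs in $[-1,1]$.
\end{Theorem}

\subsection{Straggling Servers}

Now let $p>X$ and $N\ge2p+2X-1$. Let $(\bar A_j,\bar B_j)$, $j\in[p]$, be the pairs of blocks to be multiplied. They may come from an inner product partition into $p$ parts, or from an outer product partition into $p_1$ and $p_2$ parts with $p_1p_2=p$. Encode them as in Section~\ref{sec:carry}, but omit the factors $\mu_j^{-1}$ in \eqref{eq:fg}. The security argument holds for all fixed inputs, so repeated blocks do no harm.

Divide $[p]$ into $\lceil p/(p-X)\rceil$ groups $\mathcal J$ of size at most $p-X$. Let $\ell^{\mathcal J}_j$ be the Lagrange basis for the points $\beta_j$, $j\in\mathcal J$, and put
\[
f_{\mathcal J}=f-M\sum_{j\in\mathcal J}c_j\ell_j^{\mathcal J},\qquad
g_{\mathcal J}=g-M\sum_{j\in\mathcal J}c'_j\ell_j^{\mathcal J}.
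\]
These polynomials have degree at most $p+X-1$, and $(f_{\mathcal J}g_{\mathcal J})(\beta_j)=\bar A_j\bar B_j$ for $j\in\mathcal J$. Server $i$ returns $f_{\mathcal J}(\alpha_i)g_{\mathcal J}(\alpha_i)$ modulo $q$ for each group. Interpolation from any $2p+2X-1$ responses recovers all block products, which proves the next statement.

\begin{Theorem}\label{thm:straggler}
Let $p>X$ and $N\ge2p+2X-1$. For either partition with $p$ block products, there is a perfectly secure scheme with accuracy $R$ and recovery threshold $2p+2X-1$. Each server receives $R+O(1)$ expected bits per entry of one block of $A$ and one block of $B$, and it computes $\lceil p/(p-X)\rceil$ block products.
\end{Theorem}

\section{Lower Bound}

We fix $N>4X$ and $0<\gamma\le\gamma^*=X/(N-3X)<1$. Let $\delta=2^{-2\gamma R}$ and $s\ge1/\delta$, and consider any $(X,\delta)$-secure scheme with accuracy $R$ and finite upload cost. Constants in $O(\cdot)$ may now depend on $N$ and $\gamma$. The letter $C$ denotes absolute constants that may change from line to line. All cubes are parallel to the axes.

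\subsection{Reduction to an Inner Product}

Take independent encoded copies $A^{(1)},\dots,A^{(r)}$ and $B^{(1)},\dots,B^{(t)}$, and run the servers on all pairs. For signs $\sigma_{jk}$, the sum $\sum_{j,k}\sigma_{jk}(A^{(k)}B^{(j)})_{jk}$ is an inner product $a\cdot b$ of independent uniform vectors in $[-1,1]^n$, where $n=trs\ge1/\delta$. For random signs, the mean squared error of the corresponding estimate $\hat c$ equals $\EE\|\widehat C-AB\|_F^2$. We fix signs for which
\[
\EE(\hat c-a\cdot b)^2\le2^{-2R}n .
\]
The leakage per entry and the upload cost are unchanged. The new download is at most $tr$ times the old one, and we denote it by $D$ until Theorem~\ref{thm:lower}.

Let $u_i$ and $v_i$ be the shares of $a$ and $b$. We call $\omega_A=(a,u_1,\dots,u_N)$ and $\omega_B=(b,v_1,\dots,v_N)$ the \emph{sharings}. They are independent. Put
\[
w=\lceil\sqrt{R\log R}\,\rceil,\qquad W=2^w,\qquad\Delta=w+\log D .
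\]
Our bounds will have an error term $O(\Delta)$ and are trivial if $R=O(\Delta)$. We may therefore assume that $R$ is large and that $\Delta\le\gamma R/10$. In particular $D\le n$.

Let $\cP$ and $\cQ$ be coalitions, and let $\cY=[N]\setminus(\cP\cup\cQ)$. Define
\[
J=\frac1nI(a;u_\cY),\qquad I=\frac1nI(v_\cP;v_\cQ\mid v_{\cP\cap\cQ}).
\]
The next three subsections prove that
\begin{equation}\label{eq:key}
\gamma J+I\ge\gamma R-O(\Delta).
\end{equation}
Informally, if two coalitions hold nearly independent shares of $b$, then the remaining servers must know $a$. We may assume that $J\le R$ and $I\le\gamma R$, since \eqref{eq:key} is trivial otherwise.

\subsection{Closed Walks of Sharings}

We view a sharing of $b$ as an edge between the vertices $x=v_\cP$ and $z=v_\cQ$ of a bipartite graph. Along a closed walk in this graph, the contributions of $\cP$ and $\cQ$ will cancel. We shall find a random closed walk for which the alternating sum of the secrets is well spread out.

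Let $e(\omega_B)=\EE[(\hat c-a\cdot b)^2\mid\omega_B]$. Let $\mathcal G$ be the set of sharings for which
\begin{enumerate}[label=(\alph*)]
\item the information density of $I(v_\cP;v_\cQ\mid v_{\cP\cap\cQ})$ is at most $n(I+2)$,
\item the information densities of $I(b;v_\cP)$ and $I(b;v_\cQ)$ are at most $2R^2\delta n$,
\item $e(\omega_B)\le R^22^{-2R}n$.
\end{enumerate}
By \eqref{eq:markov}, Markov's inequality and $\delta n\ge1$, we have $\Pr[\mathcal G]\ge1/(R+2)-3/R^2\ge R^{-2}$. Condition on a value of $v_{\cP\cap\cQ}$ such that the conditional law $\pi$ satisfies $\pi(\mathcal G)\ge R^{-2}$. We write $\pi(x)$ and $\pi(z)$ for the probabilities of the vertices, and we discard the vertices of probability zero. For a bounded function $F$ of the sharing, define the matrix
\[
T_F(x,z)=\frac{\EE_\pi[F\,;\ \mathcal G,\ v_\cP=x,\ v_\cQ=z]}{\sqrt{\pi(x)\pi(z)}},\qquad T=T_1 .
\]

A \emph{walk} is a sequence $\omega_1,\omega_2,\ldots$ in $\mathcal G$ such that $\omega_k$ and $\omega_{k+1}$ have the same $x$ for odd $k$ and the same $z$ for even $k$. It starts at the vertex $z(\omega_1)$. Its weight is $\prod_k\pi(d\omega_k)/\sqrt{\pi(x(\omega_k))\pi(z(\omega_k))}$. A walk of even length $L$ is \emph{closed} if $z(\omega_L)=z(\omega_1)$. The closed walks have total weight $Z_L=\|T\|_L^L$, and dividing by $Z_L$ defines a random closed walk. We only use lengths $L\le1/(R^2D\delta)\le n/(R^2D)$. By (a), and by testing $T$ on the unit vectors $\sqrt{\pi(x)}$ and $\sqrt{\pi(z)}$,
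\begin{equation}\label{eq:Z}
Z_2\le2^{n(I+2)},\qquad Z_L\ge\|T\|_{\rm op}^L\ge\pi(\mathcal G)^L\ge2^{-n}.
\end{equation}

Let $|F|=1$. Then $Z_L\,\EE\overline{F(\omega_1)}=\Tr(T_F^*T(T^*T)^{L/2-1})$, and $Z_L\,\EE\prod_kF(\omega_k)^{(-1)^k}=\|T_F\|_L^L$. Proposition~\ref{prop:tools}(i) gives $|\EE F(\omega_1)|^L\le\EE\prod_kF(\omega_k)^{(-1)^k}$. The product on the right is unchanged if $F$ is multiplied by signs $\phi(x)$ and $\phi'(z)$, because each such sign occurs in two consecutive edges. Hence
\begin{equation}\label{eq:cycle}
\big|\EE[F(\omega_1)\phi(x(\omega_1))\phi'(z(\omega_1))]\big|^L\le\EE\prod_{k=1}^LF(\omega_k)^{(-1)^k}.
\end{equation}

Next we choose the length. Let $L_j=2W^{2j}$, and let $k_0$ be the largest index with $L_{k_0}\le1/(R^2D\delta)$. Then $k_0w\ge\gamma R-3\Delta$. By \eqref{eq:Z}, some $j\in[k_0]$ satisfies
\begin{equation}\label{eq:window}
Z_{L_{j-1}}/Z_{L_j}\le2^{n(I+3)/k_0}.
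\end{equation}
Set $L=L_j$, $L'=L_{j-1}$ and $h=2R\sqrt L$. Let $b_k$ be the secret in $\omega_k$, and let $S=\sum_{k=1}^L(-1)^kb_k$.

To study $S$, consider the Markov chain that at each vertex draws the next edge from $\pi$ conditioned on that vertex. The weight of a walk from a vertex $z$ to a vertex $z'$ on either side is its probability under this chain times $\sqrt{\pi(z)/\pi(z')}$. Both $x$ and $z$ contain $v_{\cP\cap\cQ}$, so a step of the chain follows the original law of $\omega_B$ given $v_\cP$ or $v_\cQ$. By (b), within $\mathcal G$ each new secret has a conditional density of at most $2^{2R^2\delta n}$ times the uniform one. We obtain the following property.
\begin{itemize}
\item[$(*)$] From any vertex, the law of the secrets in at most $L$ steps, restricted to the event that all steps lie in $\mathcal G$, is at most $2^{2n}$ times the uniform law.
\end{itemize}

Integrate out the last edge of the closed walk and use (a). This shows that the law of $(\omega_1,\dots,\omega_{L-1})$ is at most $2^{n(I+2)}/Z_L$ times that of the chain started from $\pi(z)$ and restricted to $\mathcal G$. By \eqref{eq:Z} and $(*)$, the law of $(b_1,\dots,b_{L-1})$ is at most $2^{n(R+5)}$ times the uniform law. Let $S'$ be the sum of the first $L'$ terms of $S$. Since $R$ is large and $\|b_L\|\le\sqrt n$, \eqref{eq:unif} gives
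\begin{equation}\label{eq:tail}
\Pr[\|S\|>h\sqrt n]\le2^{-nR},\qquad\Pr[\|S'\|>h\sqrt n/2W]\le2^{-nR}.
\end{equation}

Let $\cB$ be a cube of side $h/W$. If $S\in\cB$ and $\|S'\|\le h\sqrt n/2W$, then $S-S'$ lies in the concentric ball $\cB'$ of radius $h\sqrt n/W$. This ball has volume at most $(Ch/W)^n$. Let $V(z,z')$ be the weight of the walks of length $L-L'$ from $z$ to $z'$ whose alternating sum lies in $\cB'$. By $(*)$, \eqref{eq:unif} and $L-L'\ge L/2$,
\[
\sum_{z'}V(z,z')\sqrt{\pi(z')}\le(CR/W)^n\sqrt{\pi(z)} .
\]
Reversing a walk of even length negates its alternating sum, so $V^{\mathsf T}$ is the same matrix for the ball $-\cB'$ and obeys the same bound. Proposition~\ref{prop:tools}(ii) gives $\|V\|_{\rm op}\le(CR/W)^n$. As $T^*T$ is positive semidefinite,
\[
\Pr[S-S'\in\cB']=\frac{\Tr((T^*T)^{L'/2}V)}{Z_L}\le\frac{Z_{L'}}{Z_L}\Big(\frac{CR}W\Big)^n .
\]
We insert \eqref{eq:window} and add the second probability in \eqref{eq:tail}. Using $k_0w\ge\gamma R-3\Delta$ and $\log(CR)=O(w\Delta/R)$, we obtain the following.

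\begin{Proposition}\label{prop:walk}
There is a random closed walk in $\mathcal G$ of even length $L\le n/(R^2D)$ that satisfies \eqref{eq:cycle}. With $h=2R\sqrt L$, its alternating sum satisfies $\Pr[\|S\|>h\sqrt n]\le2^{-nR}$, and $\Pr[S\in\cB]\le\kappa$ for every cube $\cB$ of side $h/W$, where
\[
\log\frac1\kappa=nw\Big(1-\frac I{\gamma R}-O\Big(\frac\Delta R\Big)\Big).
\]
\end{Proposition}

\subsection{Large Fourier Coefficients}

We now show that a spread-out measure has few large Fourier coefficients. Let $\mu$ be a signed measure of total variation at most $1$ on the ball $\|\zeta\|\le h\sqrt n$. Suppose that $|\mu|(\cB)\le\kappa$ for all cubes $\cB$ of side $h/W$. Let $m\ge2$ and $\rho=1/(h\sqrt m)$. Divide a cube of side $W\rho$ and center $\xi_0$ into $W^n$ cubes of side $\rho$. Suppose that $\xi_1,\dots,\xi_k$ lie in distinct small cubes and satisfy $|\widehat\mu(\xi_j)|\ge2^{-n/m}$.

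Put $\mu_1=e^{\rho^2\|\zeta\|^2/2}\mu$, so that $|\mu_1|\le e^{n/2m}|\mu|$. Then $\widehat\mu$ is the convolution of $\widehat\mu_1$ with the Gaussian density of covariance $\rho^2I_n$. By Jensen's inequality,
\[
k\,2^{-n}\le(2\pi\rho^2)^{-n/2}\int|\widehat\mu_1(\xi)|^m\sum_{j=1}^ke^{-\|\xi-\xi_j\|^2/2\rho^2}\,d\xi .
\]
The points lie in distinct cubes, so $\sum_je^{-\|\xi-\xi_j\|^2/4\rho^2}\le C^n$. Since $\|\xi_j-\xi_0\|\le W\rho\sqrt n/2$, we also have
\[
\frac{\|\xi-\xi_j\|^2}{4\rho^2}\ge\frac{\|\xi-\xi_0\|^2}{8W^2\rho^2}-\frac n{16}.
\]
Together these give
\[
k\le C^n\rho^{-n}\int|\widehat\mu_1(\xi)|^me^{-\|\xi-\xi_0\|^2/8W^2\rho^2}\,d\xi=C^n\rho^{-n}\int|\widehat f|^m,
\]
where $f$ is the convolution of $e^{\mathrm i\xi_0\cdot\zeta}\mu_1$ with the Gaussian density of covariance $(h/2W)^2I_n$. We have $\|f\|_{L^1}\le e^{n/2m}$. Summing over a grid of cubes of side $h/W$ gives $\|f\|_{L^\infty}\le C^n\kappa(W/h)^n$. Now \eqref{eq:beckner} and $\rho h\sqrt m=1$ yield $k\le C^n\kappa W^n$. We record this for the next step.

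\begin{Proposition}\label{prop:fourier}
Under the assumptions above, in any cube of side $W\rho$, at most a fraction $C^n\kappa$ of the $W^n$ small cubes contain a point $\xi$ with $|\widehat\mu(\xi)|\ge2^{-n/m}$.
\end{Proposition}

\subsection{Analysis of the Remaining Servers}

Let the closed walk of Proposition~\ref{prop:walk} be independent of $\omega_A$, and run the scheme on the pair $(\omega_A,\omega_1)$. By (c), the mean squared error is at most $R^22^{-2R}n$. Let $\mathcal G_A$ be the set of $\omega_A$ for which the conditional mean squared error is at most $R^42^{-2R}n$ and the information density of $I(a;u_\cY)$ is at most $n(J+2)$. As before, $\Pr[\mathcal G_A]\ge R^{-2}$. Fix a value $u^*$ with $\Pr[\mathcal G_A\mid u_\cY=u^*]\ge R^{-2}$. We shall show that the sharings in $\mathcal G_A$ with $u_\cY=u^*$ have their secrets in a set of small volume.

Fix such a sharing $\omega_A$ with secret $a$, and let $0<\theta\le2^R/(R^2\sqrt n)$. From $\cos x\ge1-x^2/2$ we get $|\EE\,e^{\mathrm i\theta(a\cdot b_1-\hat c)}|\ge1/2$, where the expectation is over the walk. The estimate $\hat c$ is a function of the downloaded string $y\in\{0,1\}^D$. Expand $e^{-\mathrm i\theta\hat c(y)}$ in the $2^D$ characters $\chi$ of this group. By Parseval's identity, the absolute values of the coefficients sum to at most $2^{D/2}$. Hence some $\chi$ satisfies
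\[
|\EE\,e^{\mathrm i\theta a\cdot b_1}\chi(y)|\ge2^{-D/2-1}\ge2^{-2D}.
\]

A character is a product of signs, one for each of a set of bits. With $\omega_A$ fixed, the bits from $\cP$ and $\cQ$ and the summary of $a$ contribute a factor $\phi(x(\omega_1))\phi'(z(\omega_1))$. The bits from $\cY$ and the summary of $b$ contribute a sign $\psi_\chi(\omega_1)$. The function $\psi_\chi$ is determined by $\chi$ and $u^*$, and does not otherwise depend on $\omega_A$. Applying \eqref{eq:cycle} to $F=e^{\mathrm i\theta a\cdot b}\psi_\chi$ gives
\[
\EE\Big[e^{\mathrm i\theta a\cdot S}\prod_k\psi_\chi(\omega_k)\Big]\ge2^{-2DL}.
\]
Define signed measures by $\mu_\chi(\cB)=\EE[\prod_k\psi_\chi(\omega_k)\,;\ S\in\cB,\ \|S\|\le h\sqrt n]$. They do not depend on $\omega_A$ or $\theta$, and they satisfy the assumptions of Proposition~\ref{prop:fourier}. Put $m=n/(3DL)$, so that $m\ge R^2/3\ge2$. We have shown that
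\begin{equation}\label{eq:large}
\max_\chi|\widehat\mu_\chi(\theta a)|\ge2^{-2DL}-2^{-nR}\ge2^{-n/m}
\end{equation}
for every secret $a$ under consideration and every admissible $\theta$.

We apply \eqref{eq:large} at a sequence of scales. Here $\rho=1/(h\sqrt m)=\sqrt{3D/n}/2R$. Let $l$ be the largest integer with $W^l\le2^R/(R\sqrt D)$. Then $R-2\Delta\le lw\le R$ and $l\le w$, and the numbers $\theta_j=W^j\rho/2$ for $j\in[l]$ are admissible. Start from the cube $[-1,1]^n$. At stage $j$, divide each remaining cube into $W^n$ cubes of side $2W^{-j}$, and keep those that contain a point satisfying \eqref{eq:large} with $\theta=\theta_j$. Multiplication by $\theta_j$ turns the new cubes into cubes of side $\rho$. By Proposition~\ref{prop:fourier}, a fraction of at most $2^DC^n\kappa$ is kept, and $2^D\le2^n$ can be absorbed in $C^n$.

After $l$ stages, all secrets under consideration lie in a set that fills a fraction of at most $(C^n\kappa)^l$ of $[-1,1]^n$. On $\mathcal G_A$, the conditional density of $a$ given $u^*$ is at most $2^{n(J+2)}$ times the uniform density. Therefore $R^{-2}\le2^{n(J+2)}(C^n\kappa)^l$. Taking logarithms gives
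\[
J+3\ge lw\Big(1-\frac I{\gamma R}-O\Big(\frac\Delta R\Big)\Big)-O(l)\ge R-\frac I\gamma-O(\Delta).
\]
This proves \eqref{eq:key}. By symmetry, it also holds with the roles of $a$ and $b$ exchanged.

\subsection{Analysis of the Upload Cost}

Let $H_k$ be the average of $(H(u_{\mathcal S})+H(v_{\mathcal S}))/2n$ over all $\mathcal S\subset[N]$ of size $k$. Then $H_k$ is concave, $H_0=0$ and $U=NH_1$. For a coalition $\cX\subset\cY$, security gives
\[
I(a;u_\cY)\le\delta n+H(u_\cY)-H(u_\cX).
\]
We average \eqref{eq:key} and its mirror image, first over the pairs with $\cP=\cQ$, for which $I=0$, and then over the disjoint pairs. This yields
\begin{align}
H_{N-X}-H_X&\ge R-O(\Delta),\label{eq:one}\\
\gamma(H_{N-2X}-H_X)+2H_X-H_{2X}&\ge\gamma R-O(\Delta).\label{eq:two}
\end{align}
Let $d=(H_{2X}-H_X)/X$. Since $N-2X\ge2X$, concavity gives
\[
H_{N-X}-H_X\le(N-2X)d,\qquad H_{N-2X}-H_X\le(N-3X)d,\qquad 2H_X-H_{2X}\le X(H_1-d).
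\]
Thus \eqref{eq:one} implies $d\ge R/(N-2X)-O(\Delta)$, and \eqref{eq:two} implies
\[
XH_1\ge\gamma R+\big(X-\gamma(N-3X)\big)d-O(\Delta).
\]
The coefficient of $d$ is nonnegative because $\gamma\le\gamma^*$. Substituting the bound on $d$ gives
\[
H_1\ge\frac{1+\gamma}{N-2X}R-O(\Delta).
\]
For $\gamma=\gamma^*$ the main term is $R/(N-3X)$. The assumptions for a larger $\gamma$ imply those for $\gamma^*$. Returning to the download of the original scheme, we have proved the following theorem.

\begin{Theorem}\label{thm:lower}
Fix $N>4X$ and $\gamma>0$. Let $R\ge2$ and $s\ge2^{2\gamma R}$. Every $(X,2^{-2\gamma R})$-secure scheme with accuracy $R$ and download $D$ satisfies
\[
U\ge\min\Big\{\frac{N(1+\gamma)}{N-2X},\ \frac N{N-3X}\Big\}R-O\big(\sqrt{R\log R}+\log(trD)\big),
\]
where the implied constant depends only on $N$ and $\gamma$.
\end{Theorem}

Applying Theorem~\ref{thm:lower} with $\min\{\gamma,\gamma^*\}$ and comparing with Theorem~\ref{thm:upper} gives the result announced in the introduction.

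\begin{Corollary}
Fix $N>4X$, $t$, $r$ and $\gamma\in(0,\infty]$. Let $R\to\infty$ with $\delta=2^{-2\gamma R}$ and $2\min\{\gamma,\gamma^*\}R\le\log s\le2^{o(R)}$. Every sequence of $(X,\delta)$-secure schemes with accuracy $R$ and download $2^{o(R)}$ has upload cost at least \eqref{eq:main}, and some such sequence attains \eqref{eq:main}. In particular, the optimal upload cost with perfect security is $\frac N{N-3X}R+o(R)$.
\end{Corollary}

The lower bound also applies with stragglers. If a scheme has recovery threshold $K>4X$, we may apply Theorem~\ref{thm:lower} to every set of $K$ servers and average. In the regime of the corollary, with $K$ in place of $N$, perfect security then requires $U\ge\frac N{K-3X}R-o(R)$. For $K=4X+1$ this is attained by Theorem~\ref{thm:straggler} with the inner product partition and $p=X+1$, for any fixed number of stragglers. The parameters $p=4$ and $X=3$ used in the experiments of \cite{MH22} are of this form.

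\begin{Remark}
For larger recovery thresholds, our bounds with stragglers do not meet. The bounds without stragglers do not meet when $s$ is much smaller than both $1/\delta$ and $2^{2\gamma^*R}$. The lower bound also uses the independence of the two encoders. It does not apply if they share secret randomness, or if the user stores products of the masks as in the variant of \cite{MLG20} for a user's own data.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{MH22} O.~Makkonen and C.~Hollanti, ``Analog secure distributed matrix multiplication over complex numbers,'' in \emph{Proc. IEEE ISIT}, 2022, arXiv:2202.03352.

\bibitem{CT18} W.-T. Chang and R.~Tandon, ``On the capacity of secure distributed matrix multiplication,'' in \emph{Proc. IEEE GLOBECOM}, 2018.

\bibitem{ASK20} M.~Aliasgari, O.~Simeone, and J.~Kliewer, ``Private and secure distributed matrix multiplication with flexible communication load,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, pp.~2722--2734, 2020.

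\bibitem{GASP} R.~G.~L. D'Oliveira, S.~El~Rouayheb, and D.~Karpuk, ``GASP codes for secure distributed matrix multiplication,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~7, pp.~4038--4050, 2020.

\bibitem{MLG20} N.~Mital, C.~Ling, and D.~G\"und\"uz, ``Secure distributed matrix computation with discrete Fourier transform,'' arXiv:2007.03972, 2020.

\bibitem{KKES19} J.~Kakar, A.~Khristoforov, S.~Ebadifar, and A.~Sezgin, ``Uplink-downlink tradeoff in secure distributed matrix multiplication,'' preprint, 2019.

\bibitem{SMA20} M.~Soleymani, H.~Mahdavifar, and A.~S. Avestimehr, ``Privacy-preserving distributed learning in the analog domain,'' arXiv:2007.08803, 2020.

\bibitem{TW21} K.~Tjell and R.~Wisniewski, ``Privacy in distributed computations based on real number secret sharing,'' arXiv:2107.00911, 2021.

\bibitem{MH25} O.~Makkonen and C.~Hollanti, ``Analog secure distributed matrix multiplication,'' arXiv:2508.17479, 2025.

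\bibitem{DT06} I.~Damg{\aa}rd and R.~Thorbek, ``Linear integer secret sharing and distributed exponentiation,'' in \emph{Proc. PKC}, 2006.

\bibitem{HC26} H.~Hu and V.~R. Cadambe, ``Differentially private secure multiplication: Beyond two multiplicands,'' arXiv:2603.08944, 2026.

\bibitem{OP24} O.~Ordentlich and Y.~Polyanskiy, ``Optimal quantization for matrix multiplication,'' arXiv:2410.13780, 2024.

\bibitem{BGILT18} E.~Boyle, N.~Gilboa, Y.~Ishai, H.~Lin, and S.~Tessaro, ``Foundations of homomorphic secret sharing,'' in \emph{Proc. ITCS}, 2018.

\bibitem{FY92} M.~Franklin and M.~Yung, ``Communication complexity of secure computation,'' in \emph{Proc. ACM STOC}, 1992.

\bibitem{LCC} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019.

\bibitem{CDI05} R.~Cramer, I.~Damg{\aa}rd, and Y.~Ishai, ``Share conversion, pseudorandom secret-sharing and applications to secure computation,'' in \emph{Proc. TCC}, 2005.

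\bibitem{PRWW17} G.~Puccetti, P.~Rigo, B.~Wang, and R.~Wang, ``Centers of probability measures without the mean,'' arXiv:1704.02660, 2017.

\bibitem{BP75} K.~A. Baker and A.~F. Pixley, ``Polynomial interpolation and the Chinese remainder theorem for algebraic systems,'' \emph{Math. Z.}, vol.~143, pp.~165--174, 1975.

\bibitem{BNS92} L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, vol.~45, pp.~204--232, 1992.

\bibitem{BC14} S.~G. Bobkov and G.~P. Chistyakov, ``Bounds on the maximum of the density for sums of independent random variables,'' \emph{J. Math. Sci.}, vol.~199, pp.~100--106, 2014.

\bibitem{Han78} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol.~36, pp.~133--156, 1978.

\bibitem{Simon} B.~Simon, \emph{Trace Ideals and Their Applications}, 2nd~ed. American Mathematical Society, 2005.

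\bibitem{HS78} P.~R. Halmos and V.~S. Sunder, \emph{Bounded Integral Operators on $L^2$ Spaces}. Springer, 1978.

\bibitem{Beckner} W.~Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol.~102, pp.~159--182, 1975.

\end{thebibliography}

\end{document}
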